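# Exact Conditions for the Asymptotic Convergence of Constrained Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when *constrained simulated annealing* (CSA) is guaranteed to converge in probability to a constrained global minimum. Variables and multipliers range over finite sets, and temperatures decrease to zero. Wah and Wang stated that CSA always converges under slow logarithmic cooling, provided the largest multipliers give an exact penalty. We show that this is false: on a four-point problem, no cooling schedule works. We then prove the exact replacement. CSA can be made to converge on all problems with prescribed violation values if and only if the positive values for each constraint lie within a factor of two. A one-line change in the acceptance rule removes this restriction. In both cases, under an exact penalty, convergence holds if and only if $\sum_t e^{-d/T_t}=\infty$, where $d$ is the depth of the penalty function. Finally, we give a variant that needs no exact penalty and converges on some problems under schedules too fast for every static exact penalty.

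## 1 Problem Definition

We study the discrete problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{1}$$

where $X$ is finite, $|X|\ge2$, and some point is feasible. Let $f^*$ be the optimal value and $X_{opt}$ the set of constrained global minima.

Number all the constraints $1,\dots,m$. The *violation* $v_i(x)\ge0$ of constraint $i$ vanishes exactly when that constraint holds. The standard choices are $|h_j(x)|$ and $\max(0,g_j(x))$.

**Definition 1.** *The neighborhoods $\mathcal N(x)$ make $X$ a connected undirected graph without loops. A path in $X$ is a path in this graph.*

**Definition 2.** *Multiplier $\lambda_i$ ranges over a finite set $\Lambda_i\subset[0,\infty)$, whose largest element $\gamma_i>0$ is its cap. Put $\Lambda=\prod_i\Lambda_i$ and*

$$L(x,\lambda)=f(x)+\lambda\cdot v(x),\qquad U(x)=L(x,\gamma).$$

*The cap $\gamma$ is exact if the set of minimizers of $U$ is $X_{opt}$.*

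**Definition 3.** *The depth $d=d(U)$ is the least number such that every $x\in X$ is joined to a minimizer of $U$ by a path on which $U\le U(x)+d$.*

**Definition 4.** *A cooling schedule is a positive nonincreasing sequence $T_t\to0$, where $t$ counts trials. A procedure with states $(x_t,\lambda_t)$ has asymptotic convergence if $P(x_t\in X_{opt})\to1$ from every starting state.*

The main theorem of Wah and Wang [12, Theorems 2 and 3] asserts that CSA with an exact cap has asymptotic convergence when its $k$-th temperature is held for $N_L$ trials and is at least

$$N_L\Delta_L/\log(k+1). \tag{2}$$

Here $N_L$ is the largest number of moves needed to reach $X_{opt}\times\{\gamma\}$, and $\Delta_L$ is twice the largest change of $L$ in one move. We correct and strengthen this assertion in three steps.

- **An exact cooling condition (Theorem 1).** On every problem with an exact cap, a *guarded* form of CSA converges if and only if $\sum_t e^{-d/T_t}=\infty$. The same holds for unmodified CSA when the positive violations of each constraint lie within a factor of two. Proposals may depend on the whole history, provided their probabilities stay bounded below.
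- **Sharpness (Theorem 2).** For every ratio above two and every multiplier set with at least two values, there is a problem on which unmodified CSA fails under every cooling schedule. Under (2), its probability of being optimal tends to *zero*.
- **Arbitrary caps (Theorem 3).** A *clipped* form of the guarded algorithm converges under logarithmic cooling for every positive cap, exact or not.

Section 2 reviews earlier work, and Section 3 describes the algorithms. Section 4 proves the theorems. Section 5 applies them to specific problems, and Section 6 concludes.

## 2 Previous Work

Annealing methods that visit infeasible points either prescribe their penalties in advance or let the search update them.

### 2.1 Penalty Formulations

A *static penalty* method applies ordinary annealing to $U$. Hajek [6] proved that it converges to the minimizers of $U$ exactly when $\sum_t e^{-d/T_t}=\infty$. Connors and Kumar [2] studied annealing chains by balancing weighted probability flows across cuts. Our Lemma 2 adapts their idea to finite time windows and to multiplier moves that are irreversible.

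A *dynamic penalty* method increases the penalty along a deterministic sequence. Robini, Bresler and Magnin [7] give sufficient conditions for its convergence. Each of their transition kernels is a reversible Metropolis kernel.

Measuring the objective against a target value underlies the oracle penalty method [8]. Modifying an annealing landscape at a threshold, such as the running minimum, is studied by Choi [1]. The clipping in Theorem 3 is related to both.

### 2.2 Lagrangian Formulations

CSA [12] makes the multipliers part of the random state. It descends in $x$ and ascends in $\lambda$, so it is generally not reversible. Its convergence claim reappears in [13] and [11], and the latter extends it to a partitioned algorithm. Our counterexample applies to any version with the moves and acceptance rule of [12]. We know of no earlier counterexample or correction.

The argument in [12] rests on generalized simulated annealing [9, 10]. Suppose transitions have probabilities of order $e^{-V/T}$. The *virtual energy* $W(s)$ is the least total cost $V$ of a spanning tree directed toward state $s$. For an irreducible chain, the stationary probability of $s$ has order $e^{-(W(s)-\min W)/T}$ as $T\to0$ [5, Chapter 6].

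Trouvé [10] gives the sharp cooling condition for convergence to the minimizers of $W$. That theory does not say whether these minimizers solve (1), and this is where the argument of [12] fails. Our three theorems are proved directly. We use $W$ only in examples.

## 3 Guarded Constrained Simulated Annealing (GCSA)

Figure 1 shows the procedure. Its states are the pairs $s=(x,\lambda)$ in $S=X\times\Lambda$.

```
1. procedure GCSA
2.    choose a starting state s = (x, λ) and set B ← v(x);
3.    for t ← 0, 1, 2, ... do
4.       propose a move from s to s' = (x', λ');
5.       set B_i ← max(B_i, v_i(x')) for every i;
6.       replace s by s' with probability exp(−V(s, s')/T_t);
7.    end_for
8. end_procedure
```

**Fig. 1.** The guarded algorithm.

Line 4 uses three kinds of moves.

- A *primal move* replaces $x$ by a point of $\mathcal N(x)$.
- A *raise* increases one or more multipliers of constraints violated at $x$.
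- A *drop* is the reverse of a raise.

The set of permitted moves is symmetric. It contains all primal moves, and all changes of a single violated constraint's multiplier to an adjacent value in $\Lambda_i$. Given the past, each permitted move is proposed with probability at least a fixed $q>0$. The proposal rule is otherwise arbitrary.

Line 5 records the largest violation of each constraint seen so far.

Line 6 uses the cost

$$V(s,s')=\begin{cases}(L(s')-L(s))^+&\text{for a primal move},\\ 0&\text{for a raise},\\ \sum_{i:\lambda_i'<\lambda_i}(\lambda_i-\lambda_i')\,p_i(v_i(x))&\text{for a drop}.\end{cases} \tag{3}$$

We call $p_i:(0,\infty)\to[0,\infty)$ the *price* of lowering multiplier $i$. The CSA of [12] is exactly the case $p_i(u)=u$. GCSA uses

$$p_i(u)=\max(u,\;B_i-u). \tag{4}$$

We also consider arbitrary *fixed prices*, meaning functions $p_i$ that do not change during the run.

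## 4 Asymptotic Convergence

We begin with an example that shows why the price matters.

*Example 1.* Consider

$$\text{minimize }\max(0,x-2)\quad\text{subject to }x^3(3-x)=0,\quad x\in\{0,1,2,3\},$$

with consecutive integers as neighbors and $\Lambda=\{0,1,\dots,\gamma\}$. The violations are $(0,2,8,0)$. The optimum is $x=0$, and every cap $\gamma\ge1$ is exact.

CSA can leave $(0,\gamma)$ by moving to $x=1$ and dropping the multiplier to zero, at total cost $4\gamma$. It can then reach $(3,\gamma)$ for free. Leaving $(3,\gamma)$ costs $8\gamma-1$. The worse feasible point is therefore the harder one to leave, and a larger cap widens the difference. ∎

Let $c_i=\max_{x\in X}v_i(x)$. The condition that excludes this behavior is

$$v_i(x)+p_i(v_i(x))\ge c_i\qquad\text{whenever }v_i(x)>0. \tag{5}$$

For unmodified CSA, it says that the positive values of each $v_i$ lie within a factor of two.

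**Theorem 1.** *Let $\gamma$ be exact. Run either GCSA, or the procedure with fixed prices satisfying (5). For any cooling schedule, asymptotic convergence holds if and only if*

$$\sum_t e^{-d/T_t}=\infty. \tag{6}$$

*In particular, $T_t=\theta/\log(t+2)$ with $\theta>0$ succeeds exactly when $\theta\ge d$.*

Every schedule allowed by (2) satisfies (6), because $d\le N_L\Delta_L/4$. Indeed, each $x$ is joined to $X_{opt}$ by at most $N_L$ primal moves, each changing $U$ by at most $\Delta_L/2$. Such a path ends no higher than it starts, so it rises by at most $N_L\Delta_L/4$.

Throughout, write $\epsilon_t=e^{-1/T_t}$ and $\pi_t(s)=P(s_t=s)$. Sections 4.1 and 4.2 assume fixed prices satisfying (5), but do not assume that $\gamma$ is exact.

### 4.1 A Potential for Descents and Ascents

Put $R(\lambda)=\sum_i c_i(\gamma_i-\lambda_i)$ and

$$\Phi(x,\lambda)=L(x,\lambda)+R(\lambda)=U(x)+\sum_i(\gamma_i-\lambda_i)(c_i-v_i(x)). \tag{7}$$

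Call primal moves and raises *tight*.

**Lemma 1.** *The function $\Phi$ is nonincreasing in each $\lambda_i$, and $\Phi(x,\gamma)=U(x)$. Every move satisfies $V(s,s')\ge(\Phi(s')-\Phi(s))^+$, with equality for tight moves.*

*Proof.* The first two claims follow from (7). A primal move changes $\Phi$ and $L$ by the same amount. A raise costs nothing and does not increase $\Phi$. A drop increases $\Phi$ by $\sum_i(\lambda_i-\lambda_i')(c_i-v_i(x))$, which is at most its cost by (5). ∎

Drops may cost strictly more than the increase in $\Phi$, so the process is not a Metropolis chain for $\Phi$. The next lemma uses monotonicity in $\lambda$ in place of reversibility.

### 4.2 Balance of Flows

A *basin at level $b$* is a connected component of $\{s:\Phi(s)\le b\}$ in the graph of all moves. For a time window $k\le t\le l$ and a height $z$, define

$$J_z(s)=\sum_{t=k}^l\pi_t(s)\,\epsilon_t^{\,z-\Phi(s)}.$$

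**Lemma 2.** *There is a constant $K$, depending only on the move graph, $\Phi$ and $q$, with the following property. For every basin $C$ at level $b$, all $s,r\in C$ and all $z\ge b$,*

$$J_z(s)\le K\Big(\sum_{t=k}^l\epsilon_t^{\,z-\Phi(r)}+\epsilon_k^{\,z-b}\Big). \tag{8}$$

*If every move out of $C$ ends at a state with $\Phi\ge z$, then the probability of making such a move during trials $k,\dots,l$ is at most $|S|$ times the right side of (8).*

*Proof.* Lowering $b$ to $\max_C\Phi$ only strengthens (8), so assume $b=\max_C\Phi$. For $s,s'\in C$, write $s\preceq s'$ if

$$J_z(s)\le K'\big(J_z(s')+\epsilon_k^{\,z-b}\big)$$

for some $K'$ independent of $z\ge b$, the window, the schedule, the initial law and the proposal rule (with $q$ fixed). This relation is reflexive and transitive.

Let $\lambda^C$ be the coordinatewise maximum of the multipliers occurring in $C$. We prove the following by induction over the finitely many values of $b$.

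> **Claim.** If $s\in C$ and $(y,\lambda)\in C$, then $(y,\lambda^C)\in C$ and $s\preceq(y,\lambda^C)$.

*Step 1. If $s\to s'=(x',\lambda')$ is a tight move within $C$, then $s\preceq(x',\mu)$ for some $(x',\mu)\in C$ with $\mu\ge\lambda'$.*

If $\Phi(s')=b$, let $A=\{s'\}$ and $\mu=\lambda'$. Otherwise let $A$ be the component of $\{\Phi<b\}$ containing $s'$, and let $\mu=\lambda^A$. In both cases $(x',\mu)\in A\subset C$, and $r\preceq(x',\mu)$ for every $r\in A$. This is trivial in the first case and is the induction hypothesis in the second. So we may assume $s\notin A$.

Then $\max(\Phi(s),\Phi(s'))=b$, and the move costs $b-\Phi(s)$. The probability of entering $A$ at trial $t$ is therefore at least $q\,\pi_t(s)\epsilon_t^{b-\Phi(s)}$. By Lemma 1, every move that leaves $A$ from a state $r$ costs at least $b-\Phi(r)$. Hence

$$q\,\pi_t(s)\epsilon_t^{b-\Phi(s)}\le\sum_{r\in A}\pi_t(r)\epsilon_t^{b-\Phi(r)}+\pi_{t+1}(A)-\pi_t(A).$$

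Multiply by the nonincreasing weights $\omega_t=\epsilon_t^{z-b}$ and sum over the window. Summation by parts gives

$$\sum_{t=k}^l\omega_t\big(\pi_{t+1}(A)-\pi_t(A)\big)\le\omega_l+\sum_{t=k+1}^l(\omega_{t-1}-\omega_t)=\omega_k.$$

Thus $qJ_z(s)\le\sum_{r\in A}J_z(r)+\epsilon_k^{z-b}$, and $s\preceq(x',\mu)$.

*Step 2. Proof of the claim.*

Fix $s\in C$. Among the states $(y,\mu)\in C$ with $s\preceq(y,\mu)$, choose one whose $\mu$ is maximal in the coordinatewise order. For this $\mu$, let

$$Y=\{y:(y,\mu)\in C,\ s\preceq(y,\mu)\}.$$

Step 1 and maximality give two facts about each $y\in Y$.

(a) If $y'\in\mathcal N(y)$ and $\Phi(y',\mu)\le b$, then $y'\in Y$.

(b) If $v_i(y)>0$, then $\mu_i=\gamma_i$. Otherwise a raise is available. It stays in $C$ by Lemma 1, and Step 1 then contradicts maximality.

Consider the nonempty set $C'=\{(y,\lambda)\in C:y\in Y,\ \lambda\le\mu\}$. Suppose a primal move leads from $C'$ to $(y',\lambda)\in C$. Then $\Phi(y',\mu)\le\Phi(y',\lambda)\le b$, so $y'\in Y$ by (a). A raise or drop from $C'$ preserves $\lambda\le\mu$ by (b).

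So $C'$ is closed under moves within $C$, and connectedness gives $C'=C$. It follows that $\mu=\lambda^C$ and that $Y$ contains every point occurring in $C$. This proves the claim.

*Step 3. The two bounds.*

For $r=(y,\lambda)\in C$, we have $\Phi(y,\lambda^C)\le\Phi(r)$. Hence $J_z(y,\lambda^C)\le\sum_{t=k}^l\epsilon_t^{z-\Phi(r)}$, and the claim gives (8).

Under the last hypothesis of the lemma, a move out of $C$ from $s$ costs at least $z-\Phi(s)$. The expected number of such moves in the window is therefore at most $\sum_{s\in C}J_z(s)$. ∎

The proof uses only conditional bounds on single transitions. It therefore remains valid, with the same $K$, after conditioning on any event of positive probability determined before trial $k$.

Let $D(s)$ be the least $a\ge0$ for which the basin at level $\Phi(s)+a$ containing $s$ also contains a state of smaller $\Phi$. Put $D(s)=\infty$ if there is no such $a$.

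**Lemma 3.** *If $D(s)<\infty$ and $\sum_t\epsilon_t^{D(s)}=\infty$, then $\pi_t(s)\to0$.*

*Proof.* Suppose not. Among the counterexamples choose $s$ with the least value $a=D(s)$ and, subject to that, the largest $\Phi(s)$. There is $\delta>0$ with $\pi_l(s)\ge\delta$ for infinitely many $l$.

Fix $M>0$. For each large such $l$, choose $k$ so that

$$M\le\sum_{t=k}^l\epsilon_t^a\le M+1.$$

Since the series diverges, $k\to\infty$ as $l\to\infty$. All $o(1)$ terms below refer to this limit.

For $r\in S$, let $C_r$ be the basin at level $\Phi(r)+a$ containing $r$. As $S$ is finite, there is $\eta>0$ such that, for every $r$, each move out of $C_r$ ends at height at least $\Phi(r)+a+\eta$. By Lemma 2, the probability of a move out of any $C_r$ during the window is at most $|S|^2K(M+2)\epsilon_k^\eta=o(1)$. Hence, uniformly for $k\le t\le l$,

$$\delta\le\sum_{r:\,s\in C_r}\pi_t(r)+o(1). \tag{9}$$

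Consider a state $r$ in this sum.

- If $\Phi(r)<\Phi(s)$, then $C_r$ shows that $D(s)\le a+\Phi(r)-\Phi(s)<a$. This is impossible.
- If $\Phi(r)>\Phi(s)$, then $D(r)\le a$, so $\sum_t\epsilon_t^{D(r)}=\infty$. By the choice of $s$, we have $\pi_t(r)\to0$.
- If $\Phi(r)=\Phi(s)$, then $C_r=C_s$, and this basin contains a state $r'$ with $\Phi(r')<\Phi(s)$. Applying (8) with $z=b=\Phi(s)+a$ gives
$$\sum_{t=k}^l\pi_t(r)\epsilon_t^a\le K\big((M+1)\epsilon_k^{\Phi(s)-\Phi(r')}+1\big)=K+o(1).$$

Multiply (9) by $\epsilon_t^a$ and sum over the window. This gives $\delta M\le|S|K+o(1)$, which is false for $M>|S|K/\delta$. ∎

**Lemma 4.** *If (6) holds, then the probability that $x_t$ minimizes $U$ tends to one.*

*Proof.* Let $s=(x,\lambda)$, where $x$ does not minimize $U$. By Lemma 3, it suffices to show that $D(s)\le d$.

Raise the multipliers of all constraints violated at $x$ to their caps, obtaining $\mu$. These moves do not increase $\Phi$, and $L(x,\mu)=U(x)$. So $U(x)+R(\mu)\le\Phi(s)$. For every $y\in X$,

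$$\Phi(y,\mu)\le U(y)+R(\mu)\le\Phi(s)+U(y)-U(x).$$

Now keep $\mu$ fixed and follow the path of Definition 3. Along it $\Phi\le\Phi(s)+d$, and at its end $\Phi<\Phi(s)$. ∎

### 4.3 Proof of Theorem 1

*Sufficiency for fixed prices.* This is Lemma 4, since $\gamma$ is exact.

*Sufficiency for GCSA.* The vector $B$ never decreases and has finitely many possible values, so it changes only finitely often. Let $\mathcal E_{k,\beta}$ be the event that $B=\beta$ before trial $k$ and never changes afterward. Then $P(\bigcup_\beta\mathcal E_{k,\beta})\to1$ as $k\to\infty$. It is therefore enough to prove, for fixed $k$ and $\beta$, that

$$P(\mathcal E_{k,\beta},\ x_t\notin X_{opt})\to0. \tag{10}$$

Define an auxiliary problem with fixed prices by

$$v_i'=\min(v_i,\beta_i),\qquad f'=U-\gamma\cdot v',\qquad p_i'(u)=\max(u,\beta_i-u). \tag{11}$$

Delete the moves that change a multiplier $\lambda_i$ at a point where $v_i'=0$. This problem satisfies (5) and has the same function $U$. At every point with $v(x)\le\beta$, its data and moves agree with the original ones.

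Condition on $B=\beta$ before trial $k$. Define a process that copies GCSA from then on, up to and including the first proposal that changes $B$. It decides that proposal by the auxiliary rule, and afterward runs the auxiliary procedure with uniform proposals.

This process is a run of the auxiliary procedure with history-dependent proposals, each of probability at least $\min(q,1/|S|)$. It coincides with GCSA on $\mathcal E_{k,\beta}$. Lemma 4 gives (10).

*Necessity for fixed prices.* Suppose $\sum_t\epsilon_t^d<\infty$, so that $d>0$. By Definition 3, there is a point $\bar x$ from which every path to $X_{opt}$ reaches a value of $U$ at least $z=U(\bar x)+d$.

Let $C$ be the component of $\{\Phi<z\}$ containing $r=(\bar x,\gamma)$. Since $U(y)\le\Phi(y,\lambda)$, no state of $C$ has its point in $X_{opt}$. Also, $C$ is a basin at level $b=\max_C\Phi<z$, and every move out of it ends at height at least $z$. Choose $k$ so large that

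$$|S|K\Big(\sum_{t\ge k}\epsilon_t^d+\epsilon_k^{z-b}\Big)<\frac12.$$

Every move out of $C$ has positive cost and can be rejected. So the process started at $r$ stays in $C$ until time $k$ with positive probability. Given this, Lemma 2 shows that it stays in $C$ forever with probability at least $1/2$. Asymptotic convergence fails.

*Necessity for GCSA.* With positive probability, the process started at $r$ first visits every point of $X$ by primal moves and returns to $r$. From then on $B=c$, so the prices are fixed and satisfy (5). The preceding argument applies. ∎

### 4.4 Necessity of the Price Condition

**Theorem 2.** *Consider one constraint, a multiplier set with at least two values, and a fixed price $p$. Suppose $0<u<w$ and $u+p(u)<w$. Then there is a four-point problem, with violations in $\{0,u,w\}$ and exact cap, such that for every cooling schedule and starting state*

$$\limsup_t P(x_t\in X_{opt})<1.$$

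*If $\sum_te^{-\gamma w/T_t}=\infty$, then $P(x_t\in X_{opt})\to0$.*

The proof compares the costs of entering and leaving a trap, as in Ellison's radius–coradius argument [4].

*Proof.* Let $\underline\lambda=\min\Lambda$, and put

$$\sigma=(\gamma-\underline\lambda)(w-u-p(u))>0,$$

$$\kappa=\gamma u+(\gamma-\underline\lambda)p(u)+\underline\lambda(w-u)=\gamma w-\sigma.$$

Take the path $0,1,2,3$ with $v=(0,u,w,0)$ and $f=(0,0,0,\phi)$, for any $0<\phi<\sigma$. Then $X_{opt}=\{0\}$ and $\gamma$ is exact.

Let $Z=\{(3,\lambda):\lambda w-\phi>\kappa\}$. This set contains $(3,\gamma)$. The only move from $(3,\lambda)$ leads to $(2,\lambda)$. So there is $\eta>0$ such that every move out of $Z$ costs at least $\kappa+\eta$.

Every state outside $Z$ can reach $Z$ in at most $n=2|\Lambda|+1$ moves, at total cost at most $\kappa$. From $(0,\lambda)$, use

$$(0,\lambda)\to(1,\lambda)\to\cdots\to(1,\underline\lambda)\to(2,\underline\lambda)\to\cdots\to(2,\gamma)\to(3,\gamma).$$

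The last move is free because $\phi<\gamma w$, so the cost is $\lambda u+(\lambda-\underline\lambda)p(u)+\underline\lambda(w-u)\le\kappa$. From $(1,\lambda)$ or $(2,\lambda)$, use a final segment of such a path. From $(3,\lambda)\notin Z$, pay at most $\kappa$ to reach $(2,\lambda)$, and continue for free.

Suppose first that $\sum_t\epsilon_t^\kappa<\infty$. The process reaches $Z$ with positive probability. It then stays there forever with probability at least $\prod_t(1-\epsilon_t^{\kappa+\eta})>0$.

Now suppose that $\sum_t\epsilon_t^\kappa=\infty$. Put $\rho_t=P(s_t\notin Z)$ and $\alpha_t=q^n\epsilon_{t+n}^\kappa$. To be outside $Z$ at time $t+n$, the process must either avoid $Z$ throughout $[t,t+n]$ or leave it during that interval. Hence

$$\rho_{t+n}\le(1-\alpha_t)\rho_t+n\epsilon_t^{\kappa+\eta}.$$

For $\xi_t=\rho_t+n\epsilon_t^{\kappa+\eta}$, this gives

$$\xi_{t+n}\le(1-\alpha_t)\xi_t+n\alpha_t\epsilon_t^{\kappa+\eta}+n\epsilon_{t+n}^{\kappa+\eta}=(1-\alpha_t)\xi_t+o(\alpha_t).$$

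By monotonicity, $\sum\alpha_t$ diverges along each residue class modulo $n$. Therefore $\xi_t\to0$, and $P(x_t=3)\to1$. Since $\kappa<\gamma w$, this case covers the last assertion. ∎

**Corollary 1.** *Fix multiplier sets with at least two values each, prices $p_i$, and finite nonempty sets $E_i\subset(0,\infty)$. Consider all problems with exact cap and $v_i(X)\subset E_i\cup\{0\}$ for every $i$. The following are equivalent.*

*(a) $u+p_i(u)\ge\max E_i$ for all $i$ and all $u\in E_i$.*

*(b) On each such problem, some cooling schedule gives asymptotic convergence.*

*(c) On each such problem, asymptotic convergence is equivalent to (6).*

*For unmodified CSA, (a) reads $\max E_i\le2\min E_i$ for every $i$.*

*Proof.* Theorem 1 shows that (a) implies (c), and (c) implies (b). If (a) fails for constraint $i$, apply Theorem 2 to that constraint, with all other violations identically zero. ∎

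Thus (4), with $B_i=\max E_i$, is the smallest increase of the original price that is correct on the whole class.

*Example 1 (cont'd).* This is the problem in the proof of Theorem 2, with $u=2$, $w=8$ and $\phi=1<\sigma=4\gamma$. Since $\Delta_L\ge8\gamma$, every schedule allowed by (2) drives CSA to the non-optimal point $x=3$.

For $\gamma=1$, the cheap route extends by free moves to a spanning tree, so $W(3,1)\le4$. Every tree directed toward $(0,1)$ contains the move from $(3,1)$ to $(2,1)$, so $W(0,1)\ge7$. This contradicts the second step of the proof sketch in [12], which claims that $W(x^*,\gamma)<W(x,\gamma)$ for optimal $x^*$ and non-optimal $x$. ∎

### 4.5 Convergence without an Exact Cap

By Corollary 1, a fixed price that is correct on a whole class has the same cooling threshold as the static penalty $U$. That threshold can be large, because exactness can force a large cap. We now remove the need for exactness.

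*Clipped GCSA* keeps a second record in Lines 2 and 5. This is the least objective value $F$ among the feasible points seen so far, with $F=\infty$ if there is none. In Line 6 it replaces $f$ by

$$f_F=\max(f,F)\quad(F<\infty),\qquad f_\infty=0.$$

Ignoring the objective until feasibility is reached is a familiar device; compare [3].

Let $\Gamma=\max_x\gamma\cdot v(x)$ and $\hat f=\max(f,f^*)$. Let $d_0$ be the least number such that every $x$ is joined to $X_{opt}$ by a path on which $\hat f\le\hat f(x)+d_0$. These paths may cross infeasible points, so $d_0$ depends on the constraints only through $X_{opt}$.

**Theorem 3.** *For every problem (1) and every positive cap, clipped GCSA has asymptotic convergence if*

$$\sum_te^{-(d_0+\Gamma)/T_t}=\infty,$$

*and only if $\sum_te^{-(d_0-\Gamma)/T_t}=\infty$.*

*Proof.* The pair $(B,F)$ changes only finitely often. As in Section 4.3, it suffices to treat the event that it equals $(\beta,\varphi)$ from some fixed time on.

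Put $U'=f_\varphi+\gamma\cdot v$. If $\varphi=f^*$, the minimizers of $U'$ are exactly $X_{opt}$, because every $\gamma_i$ is positive. If $\varphi>f^*$, lower $U'$ on $X_{opt}$ to a common value below all its other values. No optimal point is visited or proposed on the event in that case, so this change has no effect on it.

In both cases $f_\varphi$ is a nondecreasing 1-Lipschitz function of $\hat f$. For $x\notin X_{opt}$, each point $y$ of the path defining $d_0$ therefore satisfies

$$U'(y)\le f_\varphi(y)+\Gamma\le f_\varphi(x)+d_0+\Gamma\le U'(x)+d_0+\Gamma.$$

So $d(U')\le d_0+\Gamma$. Use the auxiliary problem (11) with $U'$ in place of $U$, and copy the run until the first proposal that changes either record. Lemma 4 gives (10) for this event, which proves sufficiency.

For necessity, note that once every point has been visited, $B=c$ and $F=f^*$. The process then has fixed prices satisfying (5), and its penalty function is $\hat U=\hat f+\gamma\cdot v$. The minimizers of $\hat U$ are $X_{opt}$, and $d(\hat U)\ge d_0-\Gamma$ because $0\le\hat U-\hat f\le\Gamma$. The necessity argument of Section 4.3 applies to $\hat U$. ∎

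Thus the critical logarithmic cooling constant tends to $d_0$ as the caps tend to zero. Theorem 3 makes no claim about the speed of convergence, which small caps may reduce.

## 5 Results on Constrained Problems

The following applications are exact calculations. We report no experiments.

### 5.1 Unmodified CSA

*Zero-one violations.* Clause constraints in satisfiability and edge constraints in graph coloring have violations in $\{0,1\}$. Condition (5) holds, so with an exact cap, (6) is necessary and sufficient for the original algorithm.

*Rescaled violations.* In any problem, replace each positive violation $u$ by $1+u/(1+u)$. The new positive values lie in $(1,2)$, so (5) holds. Any positive caps with $\gamma_i\ge\max f-\min f$ are exact. The original acceptance rule then converges exactly under (6), with $d$ computed from the rescaled penalty.

*One linear equation.* Without rescaling, CSA can fail even to become feasible. Take $f=0$, $\Lambda=\{0,\gamma\}$, and

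$$x_1+10x_2-7x_3=0,\qquad x\in\{0,1\}^3,$$

with single-bit moves and uniform proposals. The only solution is $000$, and every cap is exact.

There is a tree directed toward $(011,\gamma)$ whose only costly moves are $(000,\gamma)\to(100,\gamma)\to(100,0)$. Its other moves are descents at $\lambda=\gamma$, moves at $\lambda=0$, and the raise at $011$. Hence $W(011,\gamma)\le2\gamma$.

The points $011$ and $111$ have violations 3 and 4, and their other neighbors have violations at least 6. A path from $(011,\gamma)$ to a state with $x=000$ must drop the multiplier at one of these two points or climb to violation at least 6. Either costs at least $3\gamma$. So $W\ge3\gamma$ at both feasible states, and the stationary probability of feasibility tends to zero with $T$.

### 5.2 Guarded and Clipped CSA

*The example of Wah and Wang.* Example 1 of [12] has $f(x)=-x^2$ and $v(x)=|(x-0.6)(x-1)|$ on $X=\{0.5,0.6,\dots,1.2\}$, with $\Lambda=\{2,\dots,6\}$. Table 1 lists its penalty function.

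**Table 1.** The function $U$ for $\gamma=6$.

| $x$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 | 1.2 |
|---|---|---|---|---|---|---|---|---|
| $U(x)$ | 0.05 | −0.36 | −0.31 | −0.40 | −0.63 | −1 | −0.91 | −0.72 |

Here $N_L=9$ and $\Delta_L=0.82$, so (2) asks for the constant $7.38$. By Theorem 1, the exact constant for GCSA is $d=0.05$.

*Separation from static penalties.* On the path $0,1,2,3$, let $f(x)=x$ and $v=(\delta,0,1,0)$, where $0<\delta<1$. A cap is exact only if $\gamma>1/\delta$, and then $d=\gamma-1$. By Theorem 1 with $\Lambda=\{\gamma\}$, annealing with any exact penalty $f+\gamma v$ needs a cooling constant larger than $1/\delta-1$.

For clipped GCSA with $\gamma=1$, we have $d_0=0$ and $\Gamma=1$. It converges under $T_t=1/\log(t+2)$ for every $\delta$.

## 6 Conclusions

For finite variable and multiplier sets, and temperatures decreasing to zero, we have shown the following.

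1. The convergence theorem of [12] is false in general. With exact caps and at least two values per multiplier, it holds throughout a class defined by violation values exactly when each constraint's positive values lie within a factor of two. Individual problems with larger ratios may still converge.
2. The price (4) gives convergence on every problem with an exact cap. The condition $\sum_te^{-d/T_t}=\infty$ is necessary and sufficient, including at the critical constant and with adaptive proposals whose probabilities stay bounded below.
3. Clipping the objective removes the need for an exact cap, and places the critical cooling constant within $\Gamma$ of $d_0$.
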